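\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eLN}{\varepsilon_{\mathrm{LN}}}
\newcommand{\efit}{\varepsilon_{\mathrm{fit}}}
\newcommand{\Lattn}{L_{\mathrm{attn}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\title{Self-Certification by Diameters\\
\large A Short Proof of the LAWS Error Bound\\
Without Differentiating Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

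\begin{document}

\maketitle

\begin{abstract}
We give a short, calculus-free proof of the \emph{self-certification theorem}
for Magarshak's LAWS architecture~\cite{laws}: on every input, a cached expert
is within $\efit+2\Lambda(W)C_E$ of the transformer it replaces.  The original
argument estimates how attention responds to a perturbation.  We instead pool
the hidden states of all inputs and all positions into one set and follow its
\emph{diameter}.  The only property of the attention weights that we use is that
each row is a probability vector.

The proof yields the original constant, and in fact one with the query, key
and context-length terms deleted.  It also avoids two intermediate estimates
of~\cite{laws}, both of which we show to be false.  The original statement
tacitly takes the map from the last hidden state to the output to be
nonexpansive.  We prove the sharp bound for every Lipschitz readout, and show
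that the original bound can fail without that convention.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{The Problem: A Uniform Bound via Local Sensitivity}

LAWS~\cite{laws} answers queries to a transformer $F_W$ with cheap
\emph{experts}, each fitted at a stored input $n^*$.  Its main
theorem~\cite[Theorem~3]{laws} bounds an expert's error on all inputs by
$\efit+2\Lambda(W)C_E$.  Here $\efit$ bounds the error at $n^*$, $C_E$ is the
diameter of the token embeddings, and $\Lambda(W)$ is a product of per-layer
constants.

After one triangle inequality, everything rests on the estimate
\begin{equation}
\label{eq:goal}
  \|F_W(x)-F_W(n^*)\|\le\Lambda(W)\,C_E .
\end{equation}
The established approach compares the two forward passes position by position.
The passes have different attention weights, so one must differentiate the
softmax, follow the perturbation through the queries and keys, and bound the
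size of the vectors involved.  The version of this calculation in~\cite{laws}
is incorrect, and the correct versions in the literature give a different
constant (Section~\ref{sec:related}).

\subsection{The Proposal: Pool All Hidden States}

Inequality~\eqref{eq:goal} asks only that all outputs be close to one another.
We therefore carry a stronger hypothesis through the network: \emph{any} two
hidden states at the same depth are close, whatever inputs and positions they
come from.  At the embedding layer this costs nothing, since it is the
definition of $C_E$.  At an attention sublayer it implies that any two value
vectors are close, hence so are any two averages of them.  How the weights of
those averages were chosen no longer matters.

\subsection{Overview of Contributions}

\begin{enumerate}[leftmargin=2em]
  \item \textbf{Transformer Diameter Bound} (Theorem~\ref{thm:diam}): the
        outputs of a pre-norm transformer obey a diameter bound that involves
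        neither the query and key matrices nor the context length.
  \item \textbf{Self-Certification} (Theorem~\ref{thm:cert}): the theorem
        of~\cite{laws} follows at once, using no result of that paper.
  \item \textbf{Sharpness} (Proposition~\ref{prop:sharp}): the bound is
        attained at every depth, including its dependence on the readout.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:background} fixes the model.  The complete proof consists of
Sections~\ref{sec:framework} and~\ref{sec:cert}.  Section~\ref{sec:sharp} proves
sharpness, Section~\ref{sec:related} compares the argument with earlier ones,
and Section~\ref{sec:discussion} treats variants and limitations.

\section{Background}
\label{sec:background}

\subsection{Transformer Architecture}

We use the pre-norm model of~\cite[Sections~2.2 and~3]{laws}.  Vector norms are
Euclidean.  Let $V$ be a finite vocabulary with embedding $E:V\to\R^d$, and put
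$C_E=\max_{t,t'}\|E(t)-E(t')\|$.  An input is a nonempty token sequence $x$.
Its hidden states start at $h_i=E(x_i)$, and layer $\ell=1,\dots,L$ applies two
sublayers in turn, each at all positions simultaneously:
\[
  h_i\leftarrow h_i+\sum_j a_{ij}\,W_V^{(\ell)}\LN^{(\ell)}(h_j),
  \qquad
  h_i\leftarrow h_i+\MLP^{(\ell)}\bigl(\LN^{(\ell)}(h_i)\bigr).
\]
The weights $a_{ij}$ are the causal softmax of the scaled query--key products,
so $a_{ij}\ge0$ and $\sum_ja_{ij}=1$.

\paragraph{MLP.}
We write $m^{(\ell)}$ for the Lipschitz factor of the MLP, activation included,
which~\cite{laws} denotes by $\|W_{\MLP}^{(\ell)}\|_{\op}$.  For
$z\mapsto W_2\,\mathrm{act}(W_1z)$ it is
$\|W_2\|_{\op}\Lip(\mathrm{act})\|W_1\|_{\op}$.

\paragraph{LayerNorm.}
If $\mu(h)$ and $\sigma(h)$ are the mean and standard deviation of the
coordinates of $h$, then
\[
  \LN^{(\ell)}(h)=\gamma^{(\ell)}\,\frac{h-\mu(h)\mathbf 1}{s(\sigma(h))},
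  \qquad \gamma^{(\ell)}>0 .
\]
The denominator contains a stabilizer $\eLN>0$, whose form~\cite{laws} leaves
open.  We allow any function $s$ on $[0,\infty)$ such that
\begin{equation}
\label{eq:s}
  s\ge\eLN,\qquad s(t)\ \text{and}\ t^2/s(t)\ \text{are nondecreasing}.
\end{equation}
This covers $\max(t,\eLN)$, $t+\eLN$, $(t^2+\eLN^2)^{1/2}$, and the usual
$(t^2+\eLN)^{1/2}$ with $\eLN\le1$.  It also covers unstabilized LayerNorm under
the restriction $\sigma\ge\eLN$ of~\cite[Remark~1]{laws}, where it coincides
with the first choice.

\paragraph{Readout.}
The output $F_W(x)\in\R^{|V|}$ is obtained by applying a $\rho$-Lipschitz map
to the final hidden state at the last position.  In~\cite{laws} the constant
for $F_W$ is the product of the constants for its layers, which amounts to the
convention $\rho\le1$.  We keep $\rho$ visible.

\subsection{The Constant \texorpdfstring{$\Lambda(W)$}{Lambda(W)}}

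The certificate of~\cite{laws} is
\[
  \Lambda(W)=\prod_{\ell=1}^L
  \Bigl(1+\Lattn^{(\ell)}\frac{\gamma^{(\ell)}}{\eLN}\Bigr)
  \Bigl(1+m^{(\ell)}\frac{\gamma^{(\ell)}}{\eLN}\Bigr).
\]
There $\Lattn$ is introduced as a Lipschitz constant of attention and is
evaluated by the formula
\begin{equation}
\label{eq:formula}
  \|W_V\|_{\op}
  +\frac{\|W_Q\|_{\op}\|W_K\|_{\op}}{2\sqrt{d_{\mathrm{head}}}}\,
  \max_j\|\mathbf v_j\|,
\end{equation}
where the $\mathbf v_j$ are the value vectors, with a possible extra factor
$\sqrt n$ at context length $n$.  Under either description,
$\Lattn\ge\|W_V\|_{\op}$.  This is evident for the formula.  For a Lipschitz
constant it holds because attention sends $(z,\dots,z)$ to
$(W_Vz,\dots,W_Vz)$.  Hence, in both cases,
\begin{equation}
\label{eq:lambda0}
  \Lambda_0(W):=\prod_{\ell=1}^L
  \Bigl(1+\|W_V^{(\ell)}\|_{\op}\frac{\gamma^{(\ell)}}{\eLN}\Bigr)
  \Bigl(1+m^{(\ell)}\frac{\gamma^{(\ell)}}{\eLN}\Bigr)
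  \;\le\;\Lambda(W).
\end{equation}

\subsection{Parametrized Experts}

\begin{definition}[Expert~\cite{laws}]
An \emph{expert} consists of an input $n^*$ (the signpost), a map $\phi$ from
inputs to $\R^k$, a function $f:\R^k\to\R^{|V|}$, and a number $\efit$ with
$\|F_W(n^*)-f(\phi(n^*))\|\le\efit$.  Its answer on $x$ is $f(\phi(x))$.
\end{definition}

An expert in~\cite{laws} also carries a routing radius, which plays no part in
the theorem.

\section{The Diameter Framework}
\label{sec:framework}

We need one standard estimate.  We prove it with the expansion that underlies
the Dunkl--Williams inequality in inner product spaces~\cite{dunkl}.

\begin{lemma}[LayerNorm]
\label{lem:ln}
$\LN^{(\ell)}$ is $(\gamma^{(\ell)}/\eLN)$-Lipschitz on $\R^d$.
\end{lemma}

\begin{proof}
Let $u,v$ be the centered versions of $h,h'$, and put $p=s(\sigma(h))$ and
$q=s(\sigma(h'))$.  On expanding the squares the inner products cancel, leaving
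\[
  \|u-v\|^2-pq\,\Bigl\|\frac up-\frac vq\Bigr\|^2
  =(p-q)\Bigl(\frac{\|u\|^2}{p}-\frac{\|v\|^2}{q}\Bigr).
\]
Since $\|u\|^2=d\,\sigma(h)^2$ and $\|v\|^2=d\,\sigma(h')^2$, the right side is
nonnegative by~\eqref{eq:s}.  Now use $pq\ge\eLN^2$, and $\|u-v\|\le\|h-h'\|$,
which holds because centering is an orthogonal projection.
\end{proof}

\begin{theorem}[Transformer Diameter Bound]
\label{thm:diam}
Any two inputs $x,x'$, of any lengths, satisfy
\[
  \|F_W(x)-F_W(x')\|\le\rho\,\Lambda_0(W)\,C_E .
\]
\end{theorem}

\begin{proof}
Each sublayer has the form $h_i\mapsto h_i+\sum_ja_{ij}\,g(h_j)$, where the
rows of $(a_{ij})$ are probability vectors and $g$ is the same for all inputs.
For attention, $g=W_V\circ\LN$.  For the MLP, $g=\MLP\circ\LN$ and $(a_{ij})$ is
the identity matrix.  By Lemma~\ref{lem:ln}, $g$ is $c$-Lipschitz, where $1+c$
is the sublayer's factor in~\eqref{eq:lambda0}.

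Let $S$ be the set of all states entering the sublayer, over all inputs and all
positions.  Take any two states leaving it, and mark the data of the second
with primes.  Because both rows of weights sum to one, the two states differ by
\[
  (h_i-h'_{i'})+\sum_{j,j'}a_{ij}\,a'_{i'j'}\,\bigl(g(h_j)-g(h'_{j'})\bigr).
\]
Every state in this expression lies in $S$, and the products
$a_{ij}a'_{i'j'}$ are nonnegative with sum one.  Its norm is therefore at most
$(1+c)\diam S$.

The diameter starts at $C_E$, so after all $2L$ sublayers it is at most
$\Lambda_0(W)C_E$.  The readout multiplies it by at most $\rho$.
\end{proof}

\section{Core Theorems}
\label{sec:core}

\subsection{Self-Certification}
\label{sec:cert}

\begin{theorem}[Self-Certification]
\label{thm:cert}
Suppose an expert has $\|\phi(x)-\phi(n^*)\|\le C_E$ for all $x$.  Then every
input $x$ satisfies
\begin{equation}
\label{eq:general}
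  \|F_W(x)-f(\phi(x))\|\le\efit+\bigl(\rho\,\Lambda_0(W)+\Lip(f)\bigr)C_E .
\end{equation}
In the setting of~\cite[Theorem~3]{laws}, where $\rho\le1$ and
$\Lip(f)\le\Lambda(W)$, this gives
\begin{equation}
\label{eq:laws}
  \|F_W(x)-f(\phi(x))\|\le\efit+2\,\Lambda(W)\,C_E .
\end{equation}
Any tolerance $\delta$ exceeding the right side is thus met on all inputs,
however far from the signpost.
\end{theorem}

\begin{proof}
Pass from $F_W(x)$ to $F_W(n^*)$, then to $f(\phi(n^*))$, then to $f(\phi(x))$.
The first step has length at most $\rho\Lambda_0(W)C_E$ by
Theorem~\ref{thm:diam}.  The other two have lengths at most $\efit$ and
$\Lip(f)C_E$ by hypothesis.  This proves~\eqref{eq:general},
and~\eqref{eq:laws} follows from~\eqref{eq:lambda0}.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

\begin{proposition}[The Bound Is Attained]
\label{prop:sharp}
For every depth $L$, every $\rho>0$ and every $\efit\ge0$, there are a
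transformer with $C_E>0$ and $\Lambda_0(W)=\Lambda(W)$, and an expert as in
Theorem~\ref{thm:cert} with $\Lip(f)=\Lambda(W)$, whose error on some input is
exactly $\efit+(\rho+1)\Lambda(W)C_E$.
\end{proposition}

\begin{proof}
Take $V=\{\mathtt a,\mathtt b\}$, $d=2$, $u=(1,-1)/\sqrt2$ and
$s(t)=\max(t,\eLN)$.  Then $\LN(tu)=(\gamma/\eLN)\,tu$ for $|t|\le\eLN$.  In
each layer let $W_Q=W_K=0$, $W_V=wI$ and
$\MLP(z)=m\,\mathrm{ReLU}(\langle u,z\rangle)\,u$, with any $w,m\ge0$.  Then
\eqref{eq:formula} equals $w$, so $\Lambda_0(W)=\Lambda(W)=:\Lambda$.  Let the
readout be $\rho I$, and set $E(\mathtt a)=0$ and
$E(\mathtt b)=(\eLN/\Lambda)u$, so that $C_E=\eLN/\Lambda$.

On $n^*=\mathtt a^n$ all states vanish.  On $x=\mathtt b^n$ all positions carry
the same positive multiple of $u$.  Inductively its norm stays at most $\eLN$,
and each sublayer multiplies it by exactly its factor in~\eqref{eq:lambda0}.
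Hence $F_W(x)=\rho\Lambda C_Eu$.

Let $\phi(y)=E(y_j)-E(n^*_j)$ at the first position $j$ where $y$ and $n^*$
differ, or $0$ if there is none, and let $f(z)=-\efit u-\Lambda z$.  The
hypotheses hold, and $f(\phi(x))=-(\efit+\Lambda C_E)u$.
\end{proof}

\begin{remark}[On the Readout Convention]
With $\rho=1$, the proposition shows that the factor $2$ in~\eqref{eq:laws}
cannot be lowered.  With any $\rho>1$, it gives a counterexample
to~\eqref{eq:laws}.  So the convention $\rho\le1$ is required by the statement
itself, whichever proof is used.  For logits produced by an arbitrary
unembedding matrix, the correct statement is~\eqref{eq:general}.
\end{remark}

\section{Comparison to Prior Work}
\label{sec:related}

\subsection{Diameters vs.\ the Original Proof}
\label{sec:original}

The statement~\eqref{eq:laws} and the closing triangle inequality are due to
Magarshak~\cite{laws}, whose argument is the only one we know to have been
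written for this theorem.  It reaches~\eqref{eq:goal} through two estimates,
neither of which holds as stated.

\paragraph{The first-divergence estimate.}
Theorem~1 of~\cite{laws} bounds $\|F_W(x)-F_W(x')\|$ by $\Lambda(W)$ times the
embedding distance at the first position where $x$ and $x'$ differ.  This
overlooks later differences.  Take $d=|V|=3$, zero attention and MLP matrices,
and the identity readout, so that $\Lambda(W)=1$.  Embed
$\mathtt a,\mathtt b,\mathtt c$ as $e_1,2e_1,3e_1$.  The inputs $\mathtt{aa}$
and $\mathtt{bc}$ first differ by distance $1$, but their outputs are at
distance $2$.

\paragraph{The attention estimate.}
Lemma~1(c) of~\cite{laws} asserts that~\eqref{eq:formula} bounds the Lipschitz
constant of attention.  The zero-query construction of Kim, Papamakarios and
Mnih~\cite{kim} refutes this.  Take $d=d_{\mathrm{head}}=2$ and
$W_Q=W_K=W_V=I$, and apply attention to $(Ru,-Ru,tu)$ with $u$ a unit vector.
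As $t\to0$, the output at the third position is
\begin{equation}
\label{eq:kim}
  \frac{2R\sinh(Rt/\sqrt2)+t\,e^{t^2/\sqrt2}}
       {2\cosh(Rt/\sqrt2)+e^{t^2/\sqrt2}}\,u
  =\frac{1+\sqrt2R^2}{3}\,tu+o(t).
\end{equation}
At $R=10$ the slope exceeds $47$.  Formula~\eqref{eq:formula} gives
$1+R/(2\sqrt2)$, which is below $8$ even after multiplication by
$\sqrt n=\sqrt3$.

\medskip
The first error can be repaired by taking a maximum over positions.  The second
shows that layerwise Lipschitz bounds cannot then be chained with the
constants~\eqref{eq:formula}.  Theorem~\ref{thm:diam} shows that those constants
give a valid certificate nonetheless.

\subsection{Diameters vs.\ Lipschitz Bounds for Attention}

Valid Lipschitz estimates for attention on bounded inputs appear in Edelman et
al.~\cite{edelman}, Castin, Ablin and Peyr\'e~\cite{castin}, and
Emadi~\cite{emadi}.  The closest to our setting is~\cite[Theorem~4.3]{emadi}, a
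bound for a whole pre-norm layer in the maximum-over-positions norm.  Chaining
it is the shortest correct route that we know from earlier work to an inequality
of the form~\eqref{eq:goal}.  For one head, with LayerNorm outputs of norm at
most $R$, it replaces~\eqref{eq:formula} by
\[
  \|W_V\|_{\op}\Bigl(1+\frac{2R^2}{\sqrt{d_{\mathrm{head}}}}\,
  \|W_Q\|_{\op}\|W_K\|_{\op}\Bigr).
\]
That route also controls small perturbations, which ours does not.  For
self-certification this extra information is not needed, and our proof uses a
strict subset of the ingredients:

\begin{center}
\begin{tabular}{lcc}
\toprule
Ingredient & Lipschitz route & Diameter route\\
\midrule
Lipschitz constants of LayerNorm and the MLP & Yes & Yes\\
Attention rows are probability vectors & Yes & Yes\\
Bound on the softmax Jacobian & Yes & No\\
Perturbation of the query--key products & Yes & No\\
Bounds on the sizes of queries, keys and values & Yes & No\\
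Integration of a derivative along a segment & Yes & No\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Diameters vs.\ Earlier Convexity Arguments}

That attention outputs lie in the convex hull of the values is well known.
Richter and Wattenhofer~\cite{richter} study it as a limit on expressiveness.
Wang et al.~\cite{deepnet} observe that queries and keys do not affect the bound
on the output's magnitude.  Geshkovski et al.~\cite{geshkovski} use the convex
hull of the tokens of one sequence to analyze clustering.  Comparing two
averages by coupling their weights is classical in the theory of Markov chains
and Dobrushin's coefficient~\cite{dobrushin}.  The step taken here is to apply
these ideas to the states of \emph{all inputs at once}, so that a bound on the
spread of tokens becomes a comparison between different forward passes.

\section{Discussion}
\label{sec:discussion}

\subsection{Other Architectures}

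\paragraph{Masks and relative positions.}
Attention masks, temperatures, rotary encodings and relative position biases
change only the weights $a_{ij}$.  Theorem~\ref{thm:diam} applies to them
unchanged.

\paragraph{Several heads.}
The formulas of~\cite{laws} describe one head with no output projection.  With
heads indexed by $r$, the update is a sum of averages of the maps
$W_{O,r}W_{V,r}\LN$.  Bounding each average as before proves
Theorem~\ref{thm:diam} with $\sum_r\|W_{O,r}W_{V,r}\|_{\op}$ in place of
$\|W_V\|_{\op}$.

\paragraph{Additive positions.}
The model of~\cite{laws} has no additive position vectors.  If one starts from
$h_i=E(x_i)+p_i$, the proof of Theorem~\ref{thm:diam} applies with initial
diameter at most $C_E+\sup_{i,j}\|p_i-p_j\|$.  Some change is necessary if
$\Lambda(W)$ is computed from~\eqref{eq:formula}.  Indeed, take one layer with
the attention of~\eqref{eq:kim}, zero MLP, identity readout,
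$s(t)=\max(t,\eLN)$ with $\eLN\le1$, and $\gamma=10/\sqrt2$.  With
$u=(1,-1)/\sqrt2$, set $p_1=-p_2=\sqrt2u$, $p_3=0$, $E(\mathtt a)=0$ and
$E(\mathtt b)=tu$.  For small $t>0$, \eqref{eq:kim} shows that the outputs on
$\mathtt{aaa}$ and $\mathtt{aab}$ differ by more than $(1+47\gamma/\eLN)C_E$,
whereas $\Lambda(W)\le1+8\gamma/\eLN$.  The constant expert
$f\equiv F_W(\mathtt{aaa})$, with $\efit=0$, then violates~\eqref{eq:laws}.

\subsection{Limitations}

The proof also shows how little the certificate says.  If $\rho\le1$ and
$\delta>\efit+2\Lambda(W)C_E$, then by Theorem~\ref{thm:diam} a single stored
output is already within $\delta/2$ of the model on every input.  At the
tolerances it certifies, the theorem therefore gives no reason to prefer a
library of experts to a constant.

The condition $\Lip(f)\le\Lambda(W)$ is a hypothesis of the theorem, both here
and in~\cite{laws}.  We do not claim that Jacobian experts satisfy it
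automatically, although~\eqref{eq:general} applies to them with their actual
Lipschitz constant.  Nor do we repair the other results of~\cite{laws} that rely
on the two estimates of Section~\ref{sec:original}.

\section{Conclusion}

Self-certification is a statement about the diameter of a transformer's range.
Once the hidden states of all inputs and positions are pooled, each residual
sublayer enlarges their diameter by a factor of at most $1+c$, where $c$ is the
Lipschitz constant of a map on single tokens.  Multiplying these factors proves
the theorem, with a sharp constant and no analysis of the softmax.

\end{document}
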